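# The Possible Limit Distributions of Minimum $L_p$-norm Estimators for an Ornstein-Uhlenbeck Process Driven by a Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the closure of the set of small-noise limit distributions of the minimum $L_1$-norm drift estimator as the driving Gaussian process varies. It consists of all symmetric distributions. If the equivalence class of the noise and the Fisher information are fixed, symmetry and the convolution theorem are the only restrictions. The same holds for the minimum $L_p$-norm estimator, $1\le p\le\infty$, if and only if $p$ is not an even integer. For even $p$ we prove a noise-free anti-concentration inequality with the optimal exponent.

## 1 Introduction

Suppose that we observe the solution of
$$X_t=x_0+\theta\int_0^tX_s\,ds+\varepsilon G_t,\qquad 0\le t\le1, \tag{1.1}$$
where $x_0\neq0$ and $G$ is a continuous centered Gaussian process. A minimum distance estimator of $\theta$ fits the curve $x_0e^{\theta t}$ to the observed path in some norm. It can be computed without knowing the covariance of $G$. For the $L_2$-norm, its normalized error has a normal limit as $\varepsilon\to0$, whatever $G$ may be. For other norms the limit is a nonlinear functional $\zeta$ of the noise.

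Kutoyants and Pilibossian (1994a, 1994b) obtained this functional for the $L_1$-norm and the uniform norm when $G$ is a Wiener process. Prakasa Rao (2005) treated the $L_1$-norm for fractional Brownian motion. What is known about the distribution of $\zeta$ comes mainly from a second passage to the limit, such as a long observation interval, after which normality reappears (cf. Kutoyants and Pilibossian (1994a), Hénaff (1997), Aubry (1999), Shen and Xu (2014)). Prakasa Rao (2022) extended the $L_1$ limit theorem to general Gaussian noise. He noted that the law of $\zeta$ varies with $G$, and left it undetermined.

Once $G$ is arbitrary, the inverse question arises: *which distributions can $\zeta$ have?* To our knowledge it has not been studied. One might expect Gaussian noise to force some feature of the normal shape, such as unimodality or bounded kurtosis. Our purpose is to show that this depends on the arithmetic of the exponent $p$ of the norm.

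* If $p\in[1,\infty]$ is not an even integer, the laws of $\zeta$ are dense among the symmetric laws. For noises equivalent to a given noise of full support and having the same Fisher information $I$, the closure consists exactly of the laws $N(0,1/I)*\nu$ with $\nu$ symmetric (Theorem 4.1).
* If $p$ is finite and not even, the joint law of the limits at all values of $\theta$ can be approximately prescribed as well. This can be done while leaving the least squares limit almost unchanged (Theorem 4.2).
* If $p$ is even, all the laws of $\zeta$ satisfy a single scale-invariant Hölder inequality, with the sharp exponent $1/(p-1)$ (Theorem 5.1).

The mechanism can be seen in a sample median. Take $n$ independent $N(0,R^2)$ variables, and add about $n\sqrt{2/\pi}/R$ copies of one further such variable $R\eta$. For $n\gg R^2\gg1$, the copies move the median to approximately $\operatorname{sgn}\eta$. The effects of several groups of copies add up, and signs of Gaussian variables span all odd functionals.

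## 2 Minimum $L_p$-norm Estimation

Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at $0$, and let $C_0^*$ be its dual. A *noise* is a centered Gaussian random element of $C_0$. The symbol $\|\cdot\|_p$ denotes the norm of $L_p[0,1]$, and $\bar g(t)=\int_0^tg(s)\,ds$. Let $\Theta$ be a compact interval and put
$$x_t(\theta)=x_0e^{\theta t},\qquad w_\theta(t)=x_0te^{\theta t},\qquad k_\theta(t)=\int_0^tx_s(\theta)\,ds,$$
$$A_\theta g(t)=g(t)+\theta\int_0^te^{\theta(t-s)}g(s)\,ds .$$
The operators $A_\theta$ are bounded on every $L_p$, uniformly in $\theta\in\Theta$, and
$$A_\theta^{-1}y=y-\theta\bar y,\qquad A_\theta g=g+\theta A_\theta\bar g,\qquad A_\theta k_\theta=w_\theta. \tag{2.1}$$
The solution of (1.1) is $X=x(\theta)+\varepsilon A_\theta G$. A *minimum $L_p$-norm estimator* $\theta^*_\varepsilon$ is a measurable minimizer of $\|X-x(\cdot)\|_p$ over $\Theta$.

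We repeatedly use the following standard fact (cf. Hjort and Pollard (1993)).

**Lemma 2.1:** *If convex functions on $\mathbb R$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it. Suppose further that $M_n,M$ are continuous on $\Theta\times\mathbb R$ and convex in the second variable, that $M_n\to M$ locally uniformly, and that each $M(\theta,\cdot)$ has a unique minimizer. Then the minimizers converge uniformly in $\theta$.*

**Proof:** Let $z$ minimize the limit and let $\delta>0$. For large $n$, the $n$-th function is smaller at $z$ than at $z\pm\delta$. By convexity its minimizers lie within $\delta$ of $z$. For the second assertion, apply the first to $M_n(\theta_n,\cdot)$ and $M(\theta_n,\cdot)$ along convergent sequences $\theta_n$. ∎

The next result is a pathwise form of the limit theorems cited in the Introduction.

**Theorem 2.2:** *Let $1\le p\le\infty$ and $g\in C_0$. The function $u\mapsto\|A_\theta g-uw_\theta\|_p$ has a unique minimizer $\zeta_p(\theta,g)$. It is continuous in $(\theta,g)$ and odd in $g$, and*
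$$\zeta_p(\theta,g+uk_\theta)=\zeta_p(\theta,g)+u,\qquad \sup_{\theta\in\Theta}|\zeta_p(\theta,g)|\le C\|g\|_p. \tag{2.2}$$
*If the true value $\theta$ is interior to $\Theta$, then $\varepsilon^{-1}(\theta^*_\varepsilon-\theta)\to\zeta_p(\theta,G)$ almost surely and in mean square.*

**Proof:** Write $y=A_\theta g$ and $w=w_\theta$. Minimizers exist by coercivity. Suppose that $u_1<u_2$ are two of them. For $1<p<\infty$ this contradicts strict convexity.

For $p=1$, both are medians of $y/w$ under the probability measure proportional to $|w|\,dt$. The set $\{t\in(0,1]:u_1<y/w<u_2\}$ is then null. But it is open, and it is non-empty by the intermediate value theorem.

For $p=\infty$, the function $|y-\frac12(u_1+u_2)w|$ attains its maximum at some $t>0$. Since $w(t)\ne0$, this maximum is strictly less than $\max_i|y(t)-u_iw(t)|$, again a contradiction.

Continuity follows from Lemma 2.1. Oddness and (2.2) follow from uniqueness, (2.1) and the bound $|\zeta_p|\,\|w\|_p\le2\|y\|_p$.

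Finally,
$$c|\theta_\varepsilon^*-\theta|\le\|x(\theta_\varepsilon^*)-x(\theta)\|_p\le2\varepsilon\|A_\theta G\|_p ,$$
so $u_\varepsilon=\varepsilon^{-1}(\theta^*_\varepsilon-\theta)$ is bounded by $C\|G\|_\infty$. It minimizes $\|A_\theta G-\varepsilon^{-1}(x(\theta+\varepsilon u)-x(\theta))\|_p$ over intervals which exhaust $\mathbb R$. These functions converge locally uniformly to $\|A_\theta G-uw\|_p$. Hence every limit point of $u_\varepsilon$ equals $\zeta_p(\theta,G)$. Mean square convergence follows because $\|G\|_\infty$ has all moments, by Fernique's theorem. ∎

Define
$$\sigma_G^2(\theta)=\inf\{E[\ell(G)^2]:\ \ell\in C_0^*,\ \ell(k_\theta)=1\}. \tag{2.3}$$
Its reciprocal is the squared Cameron-Martin norm of $k_\theta$, which may be infinite. This is the Fisher information of the shift model $\{G+uk_\theta:u\in\mathbb R\}$ obtained by linearizing (1.1) at $\theta$. For the Wiener process it equals $\int_0^1x_t(\theta)^2dt$.

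**Finite rank perturbations of a Gaussian process:**

Let $B$ be a noise of *full support*, which means that its Cameron-Martin space $\mathcal H_B$ is dense in $C_0$. The Wiener process and the fractional and sub-fractional Brownian motions are examples. Let $\mathcal L$ be a linear subspace of $C_0^*$. An *$\mathcal L$-perturbation* of $B$ is a noise $G=TB$, where $T$ is an invertible operator on $C_0$ of the form
$$Tg=g+\sum_{j=1}^J\ell_j(g)h_j,\qquad \ell_j\in\mathcal L,\quad h_j\in\mathcal H_B .$$

**Lemma 2.3:** *(a) Every $\mathcal L$-perturbation $G$ is equivalent to $B$, that is, their laws are mutually absolutely continuous.*

*(b) If $\ell(k_\theta)=0$ for all $\ell\in\mathcal L$, then $\sigma_G^2(\theta)=\sigma_B^2(\theta)$.*

*(c) Let $V=\sum_{j\le J}\ell_j(B)f_j$ with $\ell_j\in\mathcal L$. Suppose that $f_j\in L_p$ if $p<\infty$, and $f_j\in C_0$ if $p=\infty$. For every $n$ there is an $\mathcal L$-perturbation $G$ with $\|G-B-V\|_p\le\|B\|_\infty/n$.*

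**Proof:** On $\mathcal H_B$, the operator $T$ is injective and differs from the identity by a bounded operator of finite rank. It is therefore invertible there, and (a) follows from the Feldman-Hájek theorem (Bogachev (1998), Chapter 6).

In (b) we have $Tk_\theta=k_\theta$. Thus $\ell\mapsto\ell\circ T$ permutes the functionals in (2.3).

For (c), approximate each $f_j$ by some $h_j\in\mathcal H_B$. The operator $g\mapsto g+s\sum\ell_j(g)h_j$ is invertible for all but finitely many $s$, and we take such an $s$ close to $1$. ∎

We also need the following inequality of Carbery and Wright (2001).

**Theorem 2.4:** *Let $f$ be a polynomial of degree at most $d$ in finitely many jointly Gaussian variables, not necessarily centered. If $E|f|>0$, then*
$$P(|f|\le sE|f|)\le C_d\,s^{1/d},\qquad s>0.$$

The inequality extends to limits in mean of such polynomials. By taking Riemann sums, it applies to the time integrals in Section 5.

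## 3 Construction of the noise

Throughout this section $B$ has full support and $\mathcal L\subset C_0^*$ is an infinite-dimensional subspace. The map $\ell\mapsto\ell(B)$ is injective, so $\mathcal G=\{\ell(B):\ell\in\mathcal L\}$ is infinite-dimensional. Call $\xi\in\mathcal G$ *standard* if $E\xi^2=1$. By the Gram-Schmidt procedure, every standard $\xi$ begins a sequence $\xi,\xi_1,\xi_2,\dots$ of independent standard elements of $\mathcal G$.

Let $H_k$ be the monic Hermite polynomials. Let $\mathcal O$ be the mean square closure of the span of the $H_k(\xi)$, with $k$ odd and $\xi\in\mathcal G$ standard. This is the sum of the odd Wiener chaoses, that is, the space of all odd square integrable functionals of $\mathcal G$. In particular it contains the closure of $\mathcal G$ and every square integrable odd function of a standard $\xi$.

For $1\le p<\infty$, let $\psi(y)=|y|^{p-1}\operatorname{sgn}y$, with $\psi(0)=0$. Let $\mathcal S_p\subset\mathcal O$ be the closed span of the $\psi(\xi)$ with $\xi\in\mathcal G$ standard. The letter $N$ denotes a standard normal variable.

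The following lemma is a Gaussian counterpart of the injectivity of the hemispherical transform on odd functions (cf. Rubin (1999)). The exceptional role of the even integers is familiar from the equimeasurability theorem of Plotkin and Rudin (cf. Rudin (1976)).

**Lemma 3.1:** *For every $p\in[1,\infty)$ we have $\mathcal G\subset\mathcal S_p$. If $p$ is not an even integer, then $\mathcal S_p=\mathcal O$.*

**Proof:** Let $c_k=E[\psi(N)H_k(N)]$ and $|r|<1$. The variables $\psi(r\xi+\sqrt{1-r^2}\,\xi_i)$ belong to $\mathcal S_p$, and given $\xi$ they are independent and identically distributed. Their averages converge in mean square to their conditional mean. By Mehler's formula this gives
$$\sum_k \frac{c_k\,r^k}{k!}H_k(\xi)\in\mathcal S_p .$$
The inner product with any variable orthogonal to $\mathcal S_p$ is a power series vanishing on $(-1,1)$. Hence $c_kH_k(\xi)\in\mathcal S_p$ for every $k$. Since $c_1=E|N|^p>0$, the first assertion follows.

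Let $\varphi$ be the normal density. For odd $k$ we have $c_k=2\int_0^\infty y^{p-1}H_k\varphi\,dy$. Use $H_{k+2}=yH_{k+1}-(k+1)H_k$ and $H_{k+1}\varphi=-(H_k\varphi)'$, and integrate by parts. We obtain
$$c_{k+2}=(p-k-1)\,c_k .$$
Thus no odd coefficient vanishes unless $p$ is an even integer. ∎

The least squares limit is the linear functional
$$\zeta_2(\theta,g)=\|w_\theta\|_2^{-2}\int_0^1(A_\theta g)\,w_\theta\,dt .$$
We now show that a perturbation can add any element of $\mathcal S_p$ to it. In the proof, many auxiliary Gaussian variables produce an almost deterministic effect. De et al. (2024) use a device of the same kind for suprema.

**Theorem 3.2:** *Let $1\le p<\infty$ and $p\ne2$. Let $F$ be a random element of $C(\Theta)$ with $E\sup_\theta F(\theta)^2<\infty$ and $F(\theta)\in\mathcal S_p$ for every $\theta$. Then there are $\mathcal L$-perturbations $G_n$ of $B$ such that*
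$$E\sup_{\theta\in\Theta}|\zeta_p(\theta,G_n)-\zeta_2(\theta,B)-F(\theta)|^2\to0, \tag{3.1}$$
$$E\sup_{\theta\in\Theta}|\zeta_2(\theta,G_n)-\zeta_2(\theta,B)|^2\to0. \tag{3.2}$$

**Proof:** Put $\kappa=E|N|^p$ and $\lambda=2-2^{p-1}\neq0$.

*Step 1. Reduction.* The set of $F$ for which the conclusion holds is closed in the norm $(E\sup_\theta F^2)^{1/2}$. By piecewise linear interpolation in $\theta$ and the definition of $\mathcal S_p$, the given $F$ is a limit of finite sums of terms $e(\theta)\psi(\eta)$, with $e\in C(\Theta)$ and $\eta$ standard.

The functions $\theta\mapsto w_\theta(t)/\|w_\theta\|_2^2$, for $0<t<1$, span a dense subspace of $C(\Theta)$. Indeed, if a signed measure $m$ annihilates them, the Laplace transform of $\|w_\theta\|_2^{-2}m(d\theta)$ vanishes on an interval, so $m=0$. We may therefore assume that
$$F(\theta)=\frac{\lambda}{\kappa\|w_\theta\|_2^2}\sum_{j=1}^Ja_j\,w_\theta(t_j)\,\psi(\eta_j), \tag{3.3}$$
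with $\eta_j\in\mathcal G$ standard and $t_j\in(0,1)$. After moving the $t_j$ slightly, we may take them distinct. After changing the signs of some $\eta_j$, we may take $a_j>0$.

Put $\Lambda=1+\|B\|_\infty+\sum_j|\eta_j|$, which has all moments. The positive constants $c,C$ below do not depend on $R$, $n$, $\theta$ or the sample point.

*Step 2. The perturbation.* Let $\chi=1_{[0,2)}-2\cdot1_{[2,3)}$. Then
$$\int\chi\,ds=0,\qquad\int\psi(\chi)\,ds=\lambda .$$
Fix $R_0\geq1$ such that, for $R\ge R_0$, the intervals $[t_j,t_j+3a_j/R]$ are disjoint and lie in $(0,1)$. Let $D_R$ be their union. Take independent standard $\xi_1,\xi_2,\ldots\in\mathcal G$. They need not be independent of the $\eta_j$. For $0<t\le1$ define
$$U_t=R\sum_j\eta_j\,\chi\big(R(t-t_j)/a_j\big),\qquad \Xi_t=R\,\xi_{\lceil nt\rceil}1_{D_R^c}(t).$$
By Lemma 2.3(c) there is an $\mathcal L$-perturbation $G^{R,n}$ with
$$\|G^{R,n}-B-U-\Xi\|_p\le\|B\|_\infty/n. \tag{3.4}$$
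By (2.1),
$$A_\theta(B+U+\Xi)=U+\Xi+y_\theta+\theta A_\theta\bar\Xi,\qquad\text{where } y_\theta=A_\theta(B+\theta\bar U). \tag{3.5}$$
Since $\int\chi=0$, the function $\bar U$ vanishes off $D_R$. It is bounded by $C\Lambda$. Hence
$$\|\bar U\|_1\le C\Lambda/R,\qquad\|y_\theta\|_\infty\le C\Lambda,\qquad\|y_\theta-A_\theta B\|_1\le C\Lambda/R. \tag{3.6}$$

*Step 3. The limit $n\to\infty$.* Fix $R$. By the strong law of large numbers, the following hold on a single event of probability one:

* $\|\bar\Xi\|_\infty\to0$;
* the image of Lebesgue measure under $t\mapsto(t,\xi_{\lceil nt\rceil})$ converges weakly to $dt\otimes N(0,1)$;
* the averages $n^{-1}\sum_{i\le n}|\xi_i|^{p+1}$ are bounded.

We argue pathwise on this event. Write $\Phi(x)=E|N+x|^p$ and $v=y_\theta-uw_\theta$. By (3.4) and (3.5), for all $(\theta,u)$,
$$\|A_\theta G^{R,n}-uw_\theta\|_p^p\ \longrightarrow\ M_R(\theta,u):=R^p\int_{D_R^c}\Phi(v/R)\,dt+\int_{D_R}|U+v|^p\,dt .$$
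Also $\limsup_n\|G^{R,n}\|_p\le CR\Lambda$. The functions on the left are therefore equicontinuous on bounded sets, and the convergence is locally uniform.

The function $\Phi$ is smooth and even. Its second derivative is the convolution of $\varphi$ with the non-zero positive measure $(|x|^p)''$. Thus $\Phi''>0$ everywhere, and
$$\Phi''(0)=E[|N|^p(N^2-1)]=p\kappa .$$
So $M_R(\theta,\cdot)$ is strictly convex and coercive. Let $z_R(\theta)$ be its minimizer. Lemma 2.1 and (2.2) give, almost surely,
$$\sup_\theta|\zeta_p(\theta,G^{R,n})-z_R(\theta)|\to0,\qquad\sup_\theta|z_R(\theta)|\le CR\Lambda. \tag{3.7}$$
With $q=\max(p,4)$ we have $E\|\Xi\|_p^q\le E\|\Xi\|_q^q\le R^qE|N|^q$. Hence the fourth moments of $\|G^{R,n}\|_p$ are bounded in $n$. By (2.2), the convergence in (3.7) holds in mean square too.

*Step 4. The limit $R\to\infty$.* Put $t_{j,s}=t_j+a_js/R$ and
$$\Gamma_R(\theta,u)=\frac Rp\int_{D_R^c}\Phi'(v/R)\,w_\theta\,dt+\sum_ja_j\int_0^3\psi\Big(\eta_j\chi(s)+\frac{v(t_{j,s})}R\Big)w_\theta(t_{j,s})\,ds. \tag{3.8}$$
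Then $-pR^{p-2}\Gamma_R(\theta,u)$ is a subgradient of $M_R(\theta,\cdot)$ at $u$. Thus $\Gamma_R(\theta,u)>0$ implies $z_R(\theta)\ge u$, and $\Gamma_R(\theta,u)<0$ implies $z_R(\theta)\le u$.

Almost surely all $\eta_j\ne0$, and $\psi$ is continuous away from $0$. By (3.6) and (3.3), uniformly in $\theta\in\Theta$ and bounded $u$,
$$\begin{aligned}\Gamma_R(\theta,u)&\to\kappa\int_0^1(A_\theta B-uw_\theta)w_\theta\,dt+\lambda\sum_ja_jw_\theta(t_j)\psi(\eta_j)\\&=\kappa\|w_\theta\|_2^2\,\big(\zeta_2(\theta,B)+F(\theta)-u\big).\end{aligned}$$
Consequently, almost surely,
$$\sup_\theta|z_R(\theta)-\zeta_2(\theta,B)-F(\theta)|\to0. \tag{3.9}$$

We next dominate $z_R$. Suppose that $\Lambda\le R$ and $|u|\le R$. Then $|v|/R\le C$, and on this range $c\le\Phi''\le C$. The first term of (3.8) has modulus at most $C\Lambda$ at $u=0$, and its derivative in $u$ is at most $-c$. The second term has modulus at most $C\Lambda^{p-1}$.

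Hence there is a constant $K\ge1$ such that, whenever $K\Lambda^p\le R$,
$$\Gamma_R(\theta,K\Lambda^p)<0<\Gamma_R(\theta,-K\Lambda^p),$$
and then $|z_R|\le K\Lambda^p$. If instead $K\Lambda^p>R$, then (3.7) gives $|z_R|\le CK\Lambda^{p+1}$. By dominated convergence, (3.9) holds in mean square.

*Step 5. Conclusion.* By (2.1) and integration by parts, $|\zeta_2(\theta,g)|\le C(|\bar g(1)|+\|\bar g\|_1)$. Since $\bar U(1)=0$, relations (3.4) and (3.6) give
$$\sup_\theta|\zeta_2(\theta,G^{R,n})-\zeta_2(\theta,B)|\le C\big(\Lambda/R+\|\bar\Xi\|_\infty+\Lambda/n\big).$$
For fixed $R$, the variable $\|\bar\Xi\|_\infty\le\|\Xi\|_p$ tends to zero almost surely and has bounded fourth moments. It therefore tends to zero in mean square. Choosing first $R$ and then $n$ large, we obtain (3.1) and (3.2). ∎

The uniform norm needs a different construction.

**Theorem 3.3:** *Fix $\theta$, and let $L(g)=A_\theta g(1)/w_\theta(1)$. For every $F\in\mathcal O$ there are $\mathcal L$-perturbations $G_n$ of $B$ such that $\zeta_\infty(\theta,G_n)\to L(B)+F$ in mean square.*

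**Proof:** For a finite non-empty $S\subset\mathcal G$, let $m(S)=\frac12(\max S+\min S)$ be its midrange. We have $m(S+S')=m(S)+m(S')$ and $m(aS)=a\,m(S)$ for real $a$. So the midranges form a linear space.

Let $\xi,\xi_1,\xi_2,\dots$ be independent and standard. As $s\downarrow0$,
$$\frac2s\,m(\{\xi,-\xi,\xi+s\xi_i\})\to\xi_i^+1_{\{\xi>0\}}-\xi_i^-1_{\{\xi<0\}}$$
almost surely, and the left side is dominated by $2|\xi_i|$. The averages of the right side over $i$ converge in mean square to $(2\pi)^{-1/2}\operatorname{sgn}\xi$. The closure of the midranges therefore contains $\mathcal S_1$, which equals $\mathcal O$ by Lemma 3.1. Writing $w=w_\theta$, we may assume that $F=m(S)/w(1)$.

The set $S+\{-R\xi,R\xi\}=\{\eta_1,\dots,\eta_J\}$ has the same midrange as $S$. Its half-range $\rho_R$ is at least $R|\xi|$. For $n\ge2$, choose continuous functions $\tau_1,\dots,\tau_J$ with range $[0,1]$ and disjoint supports in $[1-1/n,1]$. By Lemma 2.3(c) there is an $\mathcal L$-perturbation with
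$$\Big\|G^{R,n}-B-\sum_j\eta_jA_\theta^{-1}\tau_j\Big\|_\infty\le\|B\|_\infty/n .$$
Let $y=A_\theta B$. Since $y$ and $w$ are continuous at $1$, as $n\to\infty$,
$$\begin{aligned}\|A_\theta G^{R,n}-uw\|_\infty&\to\max\big\{\|y-uw\|_\infty,\ \max_j|\eta_j+y(1)-uw(1)|\big\}\\&=\max\big\{\|y-uw\|_\infty,\ \rho_R+|w(1)|\,|L(B)+F-u|\big\}.\end{aligned}$$

Each of the two convex functions in the last line has a unique minimizer, and so takes each value at most twice. Hence their maximum has a unique minimizer $z_R$, which lies between $\zeta_\infty(\theta,B)$ and $L(B)+F$. By Lemma 2.1, $\zeta_\infty(\theta,G^{R,n})\to z_R$. This convergence is dominated by $C(\|B\|_\infty+\sum|\eta_j|)$, so it holds in mean square.

Finally, $z_R=L(B)+F$ as soon as $\rho_R\ge\|y-(L(B)+F)w\|_\infty$. Almost surely this holds for all large $R$. Dominated convergence completes the proof. ∎

## 4 Asymptotic distributions of the estimator

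Part (a) of the next theorem is the convolution theorem of Hájek (1970) in the present setting. Part (b) is its converse. Convergence in $W_2$ means weak convergence together with convergence of second moments.

**Theorem 4.1:** *Let $1\le p\le\infty$ and $\theta\in\Theta$.*

*(a) For every noise $G$, the law of $\zeta_p(\theta,G)$ is $N(0,\sigma_G^2(\theta))*\nu$ for some symmetric probability measure $\nu$.*

*(b) Suppose that $p$ is not an even integer. Let $B$ have full support and put $\sigma^2=\sigma_B^2(\theta)$. Let $G$ range over the noises equivalent to $B$ with $\sigma_G^2(\theta)=\sigma^2$. Then the weak closure of the set of laws of $\zeta_p(\theta,G)$ is*
$$\{N(0,\sigma^2)*\nu:\ \nu\text{ is a symmetric probability measure on }\mathbb R\}. \tag{4.1}$$
*The approximation holds in total variation if $\sigma>0$. It can be made in $W_2$ if $\nu$ has finite variance.*

**Proof:** Let $\mathcal L=\{\ell\in C_0^*:\ell(k_\theta)=0\}$. Let $L=\zeta_2(\theta,\cdot)$ if $p<\infty$, and let $L$ be as in Theorem 3.3 if $p=\infty$. In both cases $L(k_\theta)=1$, so the functionals in (2.3) are those of $L+\mathcal L$.

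For a noise $G$, let $\Pi_G$ be the orthogonal projection of $L(G)$ on the closure of $\{\ell(G):\ell\in\mathcal L\}$. Then $\hat u_G=L(G)-\Pi_G$ has the law $N(0,\sigma_G^2(\theta))$ and is independent of that Gaussian family.

(a) By (2.2),
$$\zeta_p(\theta,G)=\hat u_G+\big[\Pi_G+\zeta_p(\theta,G-L(G)k_\theta)\big].$$
Every coordinate of $G-L(G)k_\theta$ has the form $\ell(G)$ with $\ell\in\mathcal L$. So the bracket is independent of $\hat u_G$. It is symmetric because it is an odd function of a centered Gaussian element.

(b) Suppose that $N(0,\sigma^2)*\nu_n$ converges weakly, with $\nu_n$ symmetric. Divide the characteristic functions by $e^{-\sigma^2t^2/2}$. Lévy's theorem shows that $\nu_n$ converges weakly to a symmetric law. Thus the set (4.1) is closed, and by (a) it contains the closure in question. If $\sigma>0$, the densities of $N(0,\sigma^2)*\nu_n$ converge pointwise, and Scheffé's lemma gives convergence in total variation.

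Conversely, let $\nu$ be symmetric with finite variance. Apply Section 3 to $B$ and $\mathcal L$. Take a standard $\xi\in\mathcal G$ and a Borel map $h$ such that $h(|\xi|)$ has law $\nu$. Then
$$Z=h(|\xi|)\operatorname{sgn}\xi \tag{4.2}$$
has law $\nu$, belongs to $\mathcal O$ and is independent of $\hat u_B$.

Take $F=Z-\Pi_B\in\mathcal O$. If $p<\infty$, regard $F$ as a constant function on $\Theta$ and use Lemma 3.1 and Theorem 3.2. If $p=\infty$, use Theorem 3.3. We obtain $\mathcal L$-perturbations $G_n$ with
$$\zeta_p(\theta,G_n)\to L(B)+F=\hat u_B+Z$$
in mean square. By Lemma 2.3, each $G_n$ is equivalent to $B$ and has $\sigma^2_{G_n}(\theta)=\sigma^2$. A general symmetric $\nu$ is reached by truncation. ∎

If the information is not fixed, only symmetry remains. For finite $p$ this is true at all values of the parameter at once, so the noise need not be adjusted to the true value.

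**Theorem 4.2:** *Let $B$ have full support, and let $p\in[1,\infty)$ not be an even integer. Let $\nu$ be a Borel probability measure on $C(\Theta)$ which is invariant under $f\mapsto-f$. Then there are noises $G_n$, equivalent to $B$ and satisfying (3.2), such that the laws of the processes $\{\zeta_p(\theta,G_n),\ \theta\in\Theta\}$ converge weakly to $\nu$.*

*For $p=\infty$ and fixed $\theta$, every symmetric law $\nu$ on $\mathbb R$ is a weak limit of laws of $\zeta_\infty(\theta,G_n)$ with $G_n$ equivalent to $B$.*

*In both cases the convergence can be made in $W_2$ if $\nu$ has a finite second moment.*

**Proof:** By truncation and a diagonal argument, we may assume that $\nu$ has a finite second moment. Take $\mathcal L=C_0^*$.

For $p<\infty$, define $Z$ by (4.2), now with $h$ taking values in $C(\Theta)$. Each $F(\theta)=Z(\theta)-\zeta_2(\theta,B)$ belongs to $\mathcal O=\mathcal S_p$. Theorem 3.2 then gives $\zeta_p(\cdot,G_n)\to Z$ in mean square in $C(\Theta)$.

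For $p=\infty$, apply Theorem 3.3 to $F=Z-L(B)$ with real-valued $Z$. ∎

The case $p=1$ has a consequence which does not mention stochastic processes.

**Corollary 4.3:** *Every symmetric law on $\mathbb R$ with finite variance is a $W_2$-limit of laws of sample medians of non-degenerate centered Gaussian vectors.*

**Proof:** Take $\theta=0$, $x_0=1$ and a noise $G$ equivalent to the Wiener process. Then $\zeta_1(0,G)$ is the unique median of $z(s)=G_{\sqrt s}/\sqrt s$ under Lebesgue measure on $(0,1]$.

The vector $\big(z(i/(2n+1))\big)_{1\le i\le2n+1}$ is centered, Gaussian and non-degenerate. Its empirical distribution converges weakly to the distribution of $z$, so its median converges to $\zeta_1(0,G)$. More than half of the sampling points exceed $1/2$, so the median is dominated by $\sup_{s\ge1/2}|z(s)|$. The convergence therefore holds in mean square. Now apply Theorem 4.2. ∎

**Remarks:** (i) The limit law of the minimum $L_1$-norm estimator can be close to a two-point law, a uniform law or a Cauchy law. This is so even for noises which share every almost sure path property of the Wiener process. With $\nu=\delta_0$ in Theorem 4.1, the estimator can also be arbitrarily close to efficient.

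(ii) Chebyshev's inequality cannot be improved for this estimator. Approximating symmetric three-point laws in $W_2$ shows that, for $x\ge1$,
$$\sup_GP\Big(|\zeta_1(\theta,G)|>x\sqrt{\operatorname{Var}\zeta_1(\theta,G)}\Big)=x^{-2}.$$
Thus an interval of $\pm1.96$ exact asymptotic standard errors can have limiting coverage of only about $74\%$.

(iii) The closure cannot be omitted, since by (2.2) each individual limit law has a sub-Gaussian tail. The noises constructed above have large variances, and we make no claim for narrower classes such as noises with stationary increments.

## 5 The case of an even exponent

For even $p$ there is a restriction on the shape of the limit law which no Gaussian noise can violate.

**Theorem 5.1:** *Let $p$ be an even integer. There is a constant $C_p$, depending only on $p$, with the following property. For every noise $G$ and every $\theta$, the variable $\zeta=\zeta_p(\theta,G)$ satisfies*
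$$P(|\zeta-a|\le\delta r)\;P(|\zeta|\ge r)\le C_p\,\delta^{1/(p-1)},\qquad a\in\mathbb R,\quad r,\delta>0. \tag{5.1}$$
*The exponent $1/(p-1)$ cannot be increased. The laws of $\zeta$ form a nowhere dense subset of the symmetric laws, and the conclusions of Theorems 4.1(b) and 4.2 fail.*

**Proof:** Put $d=p-1$ and $\beta=P(|\zeta|\ge r)$. We may assume that $\beta>0$, $\delta\le1$ and, by symmetry, $a\ge0$.

If $p=2$, then $\zeta$ is centered normal with some standard deviation $s>0$. The two factors in (5.1) are at most $\delta r/s$ and $s/r$, which proves the inequality.

Now let $d\ge3$. The constants $c,C$ depend only on $p$. With $Y=A_\theta G$ and $w=w_\theta$, put
$$Q(u)=\int_0^1(uw-Y)^dw\,dt,\qquad\text{so that}\qquad Q'(u)=d\int_0^1(uw-Y)^{d-1}w^2\,dt .$$
Then $Q$ is increasing, $Q(\zeta)=0$ and $EQ(0)=0$. The derivative $Q'$ is non-negative and convex. The function $D(u)=EQ'(u)$ is an even polynomial of degree $d-1$ with non-negative coefficients. Hence, for $u\ge0$,
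$$D(2u)\le2^{d-1}D(u),\qquad EQ(u)=\int_0^uD\ge\frac{uD(u)}d. \tag{5.2}$$

*Step 1. A lower bound for $E|Q(a)|$.* The variable $\Delta=Q(r)-Q(0)\ge0$ has degree at most $d-1$ in $Y$, and $E\Delta\ge rD(r)/d$. By Theorem 2.4,
$$P(\Delta\le c\beta^{d-1}E\Delta)\le\beta/4 .$$
The event $\{\zeta\ge r\}$ has probability $\beta/2$. On it $Q(r)\le0$, so $|Q(0)|\ge\Delta$. Therefore
$$E|Q(0)|\ge c\beta^d\,rD(r).$$
Since $Q(a)\ge Q(0)$ and $EQ(0)=0$, we also have
$$E|Q(0)|\le E|Q(a)|+E[Q(a)-Q(0)]\le2E|Q(a)| .$$
If $a\le r$, use these two bounds. If $a>r$, use $E|Q(a)|\ge aD(a)/d$. In both cases (5.2) yields
$$E|Q(a)|\ge c\beta^d\,rD(a+r). \tag{5.3}$$

Define
$$f=\frac{Q(a)}{E|Q(a)|},\qquad W=\frac{Q'(a-r)+Q'(a+r)}{D(a+r)},$$
so that $E|f|=1$ and $EW\le2$. If $|\zeta-a|\le\delta r$, then $|Q(a)|\le\delta r\max_{|u-a|\le r}Q'(u)$. By the convexity of $Q'$ and (5.3),
$$\{|\zeta-a|\le\delta r\}\subset\{|f|\le C\delta\beta^{-d}W\}. \tag{5.4}$$

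*Step 2. A weighted Carbery-Wright inequality.* Theorem 2.4 gives $P(|f|>c)\ge1/2$, so $E|f|^{1/2}\ge c$. Let $N$ be standard normal and jointly Gaussian with $Y$, and put $d\tilde P=e^{N-1/2}dP$. Under $\tilde P$ the process $Y$ is Gaussian with a shifted mean. By the Cauchy-Schwarz inequality,
$$\tilde E|f|\ge e^{-1}\big(E|f|^{1/2}\big)^2\ge c .$$
Apply Theorem 2.4 under $\tilde P$, and do the same with $-N$ in place of $N$. We obtain
$$E[\cosh(N)\,1_{\{|f|\le s\}}]\le Cs^{1/d},\qquad s>0.$$

For any normal variable $\eta=\mu+bN$ we have $\eta^{d-1}\le C\,E[\eta^{d-1}]\cosh N$. Apply this to $\eta=(a\pm r)w(t)-Y_t$ for each $t$, and integrate against $w^2dt$. It follows that
$$E[W1_{\{|f|\le s\}}]\le Cs^{1/d},\qquad s>0.$$
Split according to whether $W\le1$ or $2^j<W\le2^{j+1}$. Since $d>1$,
$$P(|f|\le sW)\le P(|f|\le s)+\sum_{j\ge0}2^{-j}E[W1_{\{|f|\le2^{j+1}s\}}]\le Cs^{1/d}.$$
With (5.4), this gives $P(|\zeta-a|\le\delta r)\le C\delta^{1/d}/\beta$, which is (5.1).

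*Step 3. Consequences and sharpness.* By the portmanteau theorem, every weak limit $\mu$ of laws of $\zeta$ satisfies
$$\mu\big((a-\delta r,a+\delta r)\big)\ \mu(\{|x|>r\})\le C_p\,\delta^{1/(p-1)}. \tag{5.5}$$
So $\mu$ is either the point mass at $0$ or has no atoms. The finitely supported symmetric laws other than that point mass are dense among the symmetric laws. Hence the laws of $\zeta$ are nowhere dense.

For any $\sigma\ge0$, the law $N(0,\sigma^2)*\frac12(\delta_b+\delta_{-b})$ violates (5.5) when $b$ is large: take $a=b$, $r=b/2$ and $\delta r=1+\sigma$. Thus the conclusions of Theorems 4.1(b) and 4.2 fail.

Sharpness is clear for $p=2$. For $p\ge4$, take a noise $B$ of full support, $\mathcal L=C_0^*$ and a standard $\xi$. Here $\psi(\xi)=\xi^{p-1}$, so $F(\theta)=\xi^{p-1}-\zeta_2(\theta,B)$ belongs to $\mathcal S_p$ by Lemma 3.1. By Theorem 3.2, the law of $\xi^{p-1}$ is a weak limit of laws of $\zeta$. As $\delta\to0$,
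$$P(|\xi^{p-1}|<\delta)\sim\sqrt{2/\pi}\;\delta^{1/(p-1)} .$$
Hence (5.5), and with it (5.1), is false for any larger exponent. ∎

**Remarks:** Theorems 4.1, 4.2 and 5.1 together settle the density question for every $p\in[1,\infty]$. The limit laws of the minimum $L_p$-norm estimator under Gaussian noise are dense among the symmetric laws if and only if $p\notin\{2,4,6,\dots\}$.
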